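# Parseval's Formula up to an Absolute Constant for Conic Decomposition without Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Barzilai and Ben-Tal expand the projection $z^*$ of a vector on a countably generated cone in a series whose coefficients satisfy Bessel's inequality. We ask whether this inequality can be reversed. For their algorithm it cannot: the ratio $\sum c_k^2/\|z^*\|^2$ can be arbitrarily small. If the scaling steps are omitted and the binary order of the generators is kept, the ratio is bounded below by a positive absolute constant.

More generally, let Dykstra's algorithm be run in the binary order on any sequence of nonempty closed convex sets in a real Hilbert space. Then the sum of its squared steps is comparable, with absolute constants, to the squared distance from the starting point to the intersection. For $n$ sets in cyclic order, the corresponding constant grows at least like $\sqrt n$.

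**Key Words:** Conic decomposition, Parseval's formula, Dykstra's algorithm, Binary order, Products of projections.

## 1. *Introduction*

Let $z^*$ be the projection of a vector $b$ on the closed span of an orthonormal sequence in a real Hilbert space $H$. Its norm can be read off from the Fourier coefficients $c_k$ of $b$, by Parseval's formula

$$\sum_k c_k^2=\|z^*\|^2. \tag{1.1}$$

Let now $a_1,a_2,\dots$ be arbitrary unit vectors, and let $C$ be the closed convex cone they generate. By Moreau's theorem [11], $b=z^*+y^*$, where $z^*$ and $y^*$ are orthogonal and are the projections of $b$ on $C$ and on its polar $C^*$.

The CD Algorithm of Barzilai and Ben-Tal [1] produces an expansion $z^*=\sum c_kd_k$. It maintains a non-negative combination $z=\sum x_ia_i$, initially with all $x_i=0$, and alternates two kinds of steps. A *coordinate step* adds to $x_i$ the coefficient

$$c=\max\{(b-z,a_i),\,-x_i\}. \tag{1.2}$$

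The indices $i$ are taken in the *binary order*

$$1,2,1,3,1,2,1,4,1,2,1,3,\dots \tag{1.3}$$

A *scaling step* adds $cd$ to $z$, where $d=z/\|z\|$ and $c=(b-z,d)$, by multiplying all the $x_i$ by a common factor. It is void if $z=0$.

It is proved in [1, Lemma 3.1 and Theorem 4.1] that each step lowers $\|b-z\|^2$ by at least $c^2$, and that $z$ converges to $z^*$. This gives Bessel's inequality $\sum c_k^2\le\|z^*\|^2$. Equality is obtained there for subspaces, where the truncation at $-x_i$ is dropped. For cones, the truncation causes a loss.

**Example 1.1.** Apply coordinate steps alone to $a_1=(1,0)$, $a_2=(\frac35,\frac45)$ and $b=(1,5)$. The first three coefficients are $1,4,-1$, while $\|b-z\|^2$ takes the values $26,\ 25,\ 9,\ 5.2$. The third step gains $3.8$, of which its coefficient records only $1$.

Our question is how large the total loss can be. Can all of $z^*$ be built from coefficients of negligible $\ell_2$ norm? For the CD Algorithm it can (Proposition 6.2). Our main result is that, when the scaling steps are omitted,

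$$\sum_k c_k^2\ \le\ \|z^*\|^2\ \le\ M\sum_k c_k^2 , \tag{1.4}$$

where $M$ is an absolute constant. It depends neither on the dimension nor on the number or position of the generators.

The unscaled iteration is Hildreth's method [8], which is the half-space case of Dykstra's algorithm [3, 5]. We prove (1.4) in the latter setting. For nonempty closed convex sets $K_1,K_2,\dots$, visited in the order (1.3), Dykstra's iterates $y_0=b,y_1,y_2,\dots$ satisfy

$$\sum_k\|y_k-y_{k-1}\|^2\ \le\ \operatorname{dist}\Big(b,\bigcap_i K_i\Big)^2\ \le\ M\sum_k\|y_k-y_{k-1}\|^2 . \tag{1.5}$$

The left inequality is classical. The identity of Boyle and Dykstra [3] splits the progress of the algorithm into squared steps and additional non-negative terms. Birgin and Raydan [2] base stopping criteria on these quantities, and Hundal and Deutsch [9] study convergence for infinitely many sets and for non-cyclic orders. For $n$ sets in cyclic order, an elementary estimate bounds the additional terms by $2n$ times the sum of squared steps. Example 6.1 shows that some growth with $n$ is unavoidable in that order. We know of no earlier bound that is independent of the number of sets.

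For subspaces the additional terms vanish. This is why convergent Kaczmarz expansions obey Parseval's formula exactly (Kwapień and Mycielski [10]). For products of finitely many orthogonal projections, each recurring within $g$ steps, Sakai [12] proved

$$\|y_s-y_{s'}\|^2\le\big((g-1)(g-2)+3\big)\sum_{s<k\le s'}\|y_k-y_{k-1}\|^2 . \tag{1.6}$$

Eskandari and Moslehian [6, Remark 3.2] recently proved strong convergence for infinitely many subspaces in the order (1.3). Their argument uses the self-adjointness of palindromic products, which is not available for cones. On the way to (1.5) we obtain, for the binary order, a form of (1.6) that has an absolute constant and holds for arbitrary closed convex sets (Lemma 3.5).

Section 2 defines the algorithm and Section 3 contains the estimates. The main theorem is proved in Section 4 and specialized in Section 5. The two counterexamples are in Section 6.

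## 2. *The Binary Dykstra Algorithm*

Let $K_1,K_2,\dots$ be nonempty closed convex subsets of $H$. Their intersection $K$ may be empty, in which case $\operatorname{dist}(b,K)=\infty$. Put $\phi(k)=i$ when $k$ is an odd multiple of $2^{i-1}$, so that $\phi(1),\phi(2),\dots$ is the sequence (1.3).

**The BD Algorithm.** Start with $y_0=b$ and $u_i^0=0$ for all $i$. At step $k\ge1$, with $i=\phi(k)$, compute

$$y_k=P_{K_i}(y_{k-1}+u_i^{k-1}),\qquad w_k=y_{k-1}-y_k,\qquad u_i^k=u_i^{k-1}+w_k, \tag{2.1}$$

and set $u_j^k=u_j^{k-1}$ for $j\ne i$. Here $P_{K_i}$ is the nearest point map.

Thus $b-y_k=\sum_iu_i^k$, and this sum is finite. Let $h_i(u)=\sup_{q\in K_i}(q,u)$. The characterization of nearest points gives

$$h_i(u_i^k)=(y_k,u_i^k),\qquad h_i(u)\ge(y_k,u)\quad\forall u\in H,\qquad\text{when } i=\phi(k). \tag{2.2}$$

In particular all the numbers $h_j(u_j^k)$ are finite. Define, again with $i=\phi(k)$,

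$$e_k=\|y_k\|^2+2\sum_jh_j(u_j^k),\qquad \rho_k=e_{k-1}-e_k,\qquad \pi_k=h_i(u_i^{k-1})-(y_k,u_i^{k-1}). \tag{2.3}$$

### 2.1 *Remarks*

(a) Up to normalization, $e_k$ is the dual objective, on which Dykstra's algorithm is a block coordinate method [7]. The numbers $2\pi_k$ are the additional terms mentioned in the introduction.

(b) We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$, and we put

$$E(s,s')=\sum_{s<k\le s'}\rho_k,\qquad B(s,s')=\sum_{s<k\le s'}\|w_k\|^2 .$$

(c) For $n\in\mathbb Z$, an *$n$-interval* is a set $[j2^n,(j+1)2^n)$ with $j\ge0$ an integer. If $n\ge1$, its midpoint $m$ has $\phi(m)=n$, and every other integer $k$ in its interior has $\phi(k)<n$. We denote by $m_i(t)$ the midpoint of the $i$-interval containing $t$. For an $n$-interval $I$, we let $E(I)$ be the sum of the $\rho_k$ over the integers $k$ interior to $I$.

(d) For real $t\ge0$ we put $y(t)=y_{\lfloor t\rfloor}$, and likewise for $u_i(t)$ and $e(t)$.

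## 3. *Properties of the BD Algorithm*

The first lemma collects computations that are standard for Dykstra's algorithm, in the form needed here.

**Lemma 3.1.** (a) *We have $\pi_k\ge0$ and $\rho_k=\|w_k\|^2+2\pi_k$. If $k$ is a power of $2$, then $\pi_k=0$. Otherwise*

$$\pi_k\le\|w_k\|\,\|y_k-y_{k'}\|,\qquad\text{where } k'=k-2^{\phi(k)}\ge k/3. \tag{3.1}$$

(b) *Let $r,t\ge0$, and let $F$ be a finite set containing every $i$ with $u_i(r)\ne u_i(t)$. For $i\in F$, let $m_i$ satisfy $\phi(m_i)=i$ and $u_i(t)\in\{u_i^{m_i-1},u_i^{m_i}\}$. Then*

$$\|y(r)-y(t)\|^2\le e(r)-e(t)+2\sum_{i\in F}\Big[\big(y(t)-y_{m_i},\,u_i(r)-u_i(t)\big)+\pi_{m_i}\Big]. \tag{3.2}$$

(c) *For every $q\in K$,*

$$E(0,k)\le\|b-q\|^2-\|y_k-q\|^2. \tag{3.3}$$

*Proof.* (a) Let $i=\phi(k)$. By (2.2), $\pi_k\ge0$ and

$$\rho_k=\|w_k\|^2+2(y_k,w_k)+2h_i(u_i^{k-1})-2(y_k,u_i^k)=\|w_k\|^2+2\pi_k .$$

If $k$ is a power of $2$, then $u_i^{k-1}=0$. Otherwise $k'$ is the preceding visit to $K_i$, and

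$$\pi_k=(y_{k'}-y_k,\,u_i^k-w_k)\le(y_k-y_{k'},\,w_k),$$

because $y_{k'}\in K_i$ implies $(y_{k'}-y_k,u_i^k)\le0$.

(b) Expanding the square gives

$$\|y(r)-y(t)\|^2=e(r)-e(t)+2\sum_{i\in F}\Big[\big(y(t),u_i(r)-u_i(t)\big)-h_i(u_i(r))+h_i(u_i(t))\Big].$$

By (2.2) and (2.3), we have $h_i(u_i(r))\ge(y_{m_i},u_i(r))$ and $h_i(u_i(t))\le(y_{m_i},u_i(t))+\pi_{m_i}$.

(c) We have $e_0=\|b\|^2$ and

$$e_k\ge\|y_k\|^2+2(q,b-y_k)=\|y_k-q\|^2+\|b\|^2-\|b-q\|^2.\qquad\square$$

We shall add up (3.2) over all dyadic scales. To avoid losing a factor that grows with the number of scales, we choose the pairs $(r,t)$ so that the main terms telescope. Define two maps of $[0,1)$ into itself by the following table.

| $x\in$ | $[0,\frac14)$ | $[\frac14,\frac12)$ | $[\frac12,\frac34)$ | $[\frac34,1)$ |
|---|---|---|---|---|
| $\sigma(x)$ | $2x$ | $\frac12$ | $\frac12$ | $2x-1$ |
| $\tau(x)$ | $x$ | $2x-\frac14$ | $2x-\frac34$ | $x$ |

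Put $Lf=f\circ\sigma+2f\circ\tau-3f$. With $\{x\}$ denoting the fractional part, direct computation shows that

$$\int_0^1f\circ\sigma=\tfrac12\int_0^1f+\tfrac12f(\tfrac12),\qquad\int_0^1f\circ\tau=\int_0^1f, \tag{3.4}$$

$$\sigma(x)+2\tau(x)-3x=\{2x\}-\{x\}=:V(x). \tag{3.5}$$

Let $\sigma_l,\tau_l,L_l$ be obtained by transplanting $\sigma,\tau,L$ affinely to every $l$-interval. The transplant of $V$ is

$$V_l=S_{l-1}-S_l,\qquad\text{where } S_l(t)=\{2^{-l}t\}-\tfrac12 . \tag{3.6}$$

The next lemma does not involve the algorithm. Its proof follows the usual pattern of the $T(1)$ theorem of David and Journé [4]: the operator is split into two paraproducts and an almost diagonal remainder. We write $\|\cdot\|_2$ for the norm of $L^2(I;H)$.

**Lemma 3.2.** *Let $I$ be an $n$-interval, and let $f:I\to H$ be absolutely continuous with $f'\in L^2$. For $1\le i\le n$,*

$$\Big\|\sum_{l=i}^n2^{-l}L_lf\Big\|_2\lesssim\|f'\|_2 . \tag{3.7}$$

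*Proof.* Define $T_lf'=2^{-l}L_lf$. On each $l$-interval, $T_l$ is a rescaled copy of the operator $T:f'\mapsto Lf$ on $L^2([0,1);H)$, and $\|T\|\le3$.

Let $A_l$ be the operator of averaging over $l$-intervals. The operators $D_l=A_{l-1}-A_l$ are mutually orthogonal projections, and $1-A_l=\sum_{p\ge0}D_{l-p}$.

By (3.5), $T$ maps a constant $v$ to $Vv$. By (3.4),

$$\int_0^1Tf'=\tfrac12\Big(f(\tfrac12)-\int_0^1f\Big)=\tfrac12\int_0^1Vf'.$$

With $\Pi_l=V_lA_l$, these facts read $T_lA_l=\Pi_l$ and $A_lT_l=\frac12\Pi_l^*$. Also $A_lT_lA_l=0$, since $V$ has mean zero. Hence

$$T_l=\Pi_l+\tfrac12\Pi_l^*+(1-A_l)T_l(1-A_l). \tag{3.8}$$

*Step 1: the paraproducts.* By (3.6) and summation by parts,

$$\sum_{l=i}^n\Pi_l=S_{i-1}A_i-S_nA_n-\sum_{l=i}^{n-1}S_lD_{l+1}.$$

The first two terms have norm at most $\frac12$ each. Let $R_j$ equal $-1$ on the left half and $+1$ on the right half of each $j$-interval. The binary expansion gives $S_l=\sum_{q\ge0}2^{-q-2}R_{l-q}$.

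For $g\in L^2$, the function $D_{l+1}g$ is constant on $l$-intervals, so $R_{l-q}D_{l+1}g$ lies in the range of $D_{l-q}$. For fixed $q$, therefore,

$$\Big\|\sum_lR_{l-q}D_{l+1}g\Big\|_2^2=\sum_l\|D_{l+1}g\|_2^2\le\|g\|_2^2 .$$

It follows that $\sum_l\Pi_l$ and its adjoint have norm at most $\frac32$.

*Step 2: the remainder.* We claim that on $[0,1)$

$$\|D_{-q}TD_{-p}\|\lesssim2^{-\max(p,q)},\qquad p,q\ge0. \tag{3.9}$$

Let $p\ge1$ and let $g$ be in the range of $D_{-p}$. Its primitive $f(x)=\int_0^xg$ vanishes at all multiples of $2^{-p}$, including $\frac12$. Thus $\|f\|_2\le2^{-p}\|g\|_2$, and (3.4) gives $\|Lf\|_2\le6\|f\|_2$. Hence $\|TD_{-p}\|\lesssim2^{-p}$.

Next, for any $g$, the function $Tg$ is absolutely continuous on each quarter of $[0,1)$, and its derivative there has $L^2$ norm $\lesssim\|g\|_2$. Poincaré's inequality on intervals of length $2^{-q}$ gives $\|D_{-q}T\|\lesssim2^{-q}$ for $q\ge2$. Together with $\|T\|\le3$, this proves (3.9).

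For fixed $p,q$, the operators $D_{l-q}T_lD_{l-p}$ act on mutually orthogonal subspaces and have mutually orthogonal ranges. Their sum over $l$ therefore has norm $\lesssim2^{-\max(p,q)}$. These bounds are summable over $p,q\ge0$, and (3.7) follows from (3.8). $\square$

We come to the central estimate. It bounds the oscillation of $y$ on all the dyadic subintervals of $I$ together.

**Lemma 3.3.** *Let $I$ be an $n$-interval, $n\ge0$, and put $\varepsilon_i(t)=y(t)-y_{m_i(t)}$. Then*

$$G:=\sum_{i=1}^n2^{-i}\int_I\|\varepsilon_i(t)\|^2dt\ \lesssim\ E(I). \tag{3.10}$$

*Proof.* The function $\varepsilon_l$ vanishes at the midpoints of the $l$-intervals, so $\|\varepsilon_l\circ\sigma_l\|_2=2^{-1/2}\|\varepsilon_l\|_2$ by (3.4). Since $\varepsilon_l\circ\sigma_l-\varepsilon_l=y\circ\sigma_l-y$ and $(1-2^{-1/2})^{-2}<12$, we get

$$\|\varepsilon_l\|_2^2\le12\,\|y\circ\sigma_l-y\|_2^2 .$$

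For $i>l$, the function $u_i$ is constant on $l$-intervals. We may thus apply (3.2) with $F=\{1,\dots,l\}$ and $m_i=m_i(t)$, both to $r=\sigma_l(t)$ and to $r=\tau_l(t)$. Add the first inequality to twice the second, and discard a non-negative term on the left:

$$\|y(\sigma_l(t))-y(t)\|^2\le L_le(t)+2\sum_{i\le l}\big(\varepsilon_i(t),L_lu_i(t)\big)+6\sum_{i\le l}\pi_{m_i(t)} .$$

Multiply by $2^{-l}$, integrate over $I$, and sum over $1\le l\le n$. The result is

$$G/12\le X_1+X_2+X_3, \tag{3.11}$$

where $X_1,X_2,X_3$ come from the three terms on the right.

*Step 1: $X_1\le0$.* By (3.4),

$$2X_1=\sum_J\big(e(\text{midpoint of }J)-\text{mean of }e\text{ on }J\big),$$

where $J$ runs over the $l$-intervals in $I$ with $1\le l\le n$. Each term is a linear combination of the $\rho_k$ with $k$ interior to $J$.

If $k$ has relative position $x\in(0,1)$ in $J$, the coefficient of $\rho_k$ is $1-x-\mathbf 1_{\{x\le1/2\}}$. This equals $-V(x)$, except at $x=\frac12$, where it equals $-V(x)-1$. Every integer interior to $I$ is the midpoint of exactly one $J$, and $V(0)=0$. By (3.6), the total coefficient of $\rho_k$ is therefore

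$$-1-\sum_{l=1}^nV_l(k)=\{2^{-n}k\}-1<0 .$$

As $\rho_k\ge0$, we obtain $X_1\le0$.

*Step 2: $X_2\lesssim(G\,E(I))^{1/2}$.* Let $\beta_i$ be the sum of $\|w_m\|^2$ over the midpoints $m$ of the $i$-intervals in $I$. On $I$, the function $u_i$ jumps by $w_m$ at these midpoints and nowhere else. Write $u_i=f+v$, where $f$ is continuous, has slope $2^{-i}w_m$ on the $i$-interval with midpoint $m$, and agrees with $u_i$ at the left endpoints of these intervals. Then

$$\|f'\|_2^2=2^{-i}\beta_i,\qquad\|v(t)\|\le\tfrac12\|w_{m_i(t)}\|,\qquad\|v\|_2^2\le2^{i-2}\beta_i .$$

For $l>i$, the function $v$ vanishes at the midpoints of the $l$-intervals. Using this and the pointwise bound when $l=i$, we get from (3.4) that $\|L_lv\|_2\le3(2^i\beta_i)^{1/2}$ for all $l\ge i$. Applying Lemma 3.2 to $f$, we conclude that

$$\Big\|\sum_{l=i}^n2^{-l}L_lu_i\Big\|_2\lesssim(2^{-i}\beta_i)^{1/2}.$$

Since $\sum_i\beta_i\le E(I)$,

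$$X_2\lesssim\sum_i2^{-i/2}\|\varepsilon_i\|_2\,\beta_i^{1/2}\le(G\,E(I))^{1/2}.$$

*Step 3: $X_3\le6E(I)$.* Each $\pi_k$ with $\phi(k)=i$ and $k$ interior to $I$ occurs in $X_3$ with weight $6\cdot2^i\sum_{l=i}^n2^{-l}\le12$. Moreover $2\pi_k\le\rho_k$.

Now (3.11) gives $G\lesssim(G\,E(I))^{1/2}+E(I)$. As $G$ is finite, (3.10) follows. $\square$

**Lemma 3.4.** *Let $0\le s<s'$ be integers. Let $I$ be an $n$-interval, $n\ge0$, whose integer points lie in $[s,s']$, and assume that $s'-s\le2^{n+2}$. Put*

$$\Delta=\operatorname{diam}\{y_s,\dots,y_{s'}\},\qquad\Gamma=\{k\in(s,s']:\phi(k)>n\},\qquad\kappa_k=\min(1,2^{\phi(k)-n}).$$

*Then $|\Gamma|\le4$ and $\sum_{s<k\le s'}\kappa_k^2\le12$. For every integer $r\in[s,s']$,*

$$2^{-n}\!\int_I\Big(\|y_r-y(t)\|^2+e(t)-e_r\Big)dt\ \lesssim\ \big(B(s,s')E(I)\big)^{1/2}+\Delta\sum_{k\in\Gamma}\|w_k\|+\sum_{s<k\le s'}\kappa_k\pi_k . \tag{3.12}$$

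*Proof.* The elements of $\Gamma$ are multiples of $2^n$, and an index $i\le n$ is visited at most $2^{n+2-i}$ times in $(s,s']$. This proves the first two assertions.

Apply (3.2) with $F=\{1,\dots,n\}\cup\phi(\Gamma)$. For $i\in\phi(\Gamma)$, let $m_i$ be the last visit to $K_i$ in $(s,t]$ or, if there is none, the first visit in $(t,s']$. These indices contribute at most $2\sum_{k\in\Gamma}(\Delta\|w_k\|+\pi_k)$.

For $i\le n$ take $m_i=m_i(t)$. The mean of $\sum_{i\le n}\pi_{m_i(t)}$ over $I$ is at most $\sum_{s<k\le s'}\kappa_k\pi_k$. Let $\beta_i$ now be the part of $B(s,s')$ that comes from visits to $K_i$. By the Cauchy–Schwarz inequality, $\|u_i^r-u_i(t)\|^2\le2^{n+2-i}\beta_i$. Hence

$$\sum_{i\le n}2^{-n}\!\int_I\|\varepsilon_i(t)\|\,\|u_i^r-u_i(t)\|\,dt\le2\sum_{i\le n}2^{-i/2}\|\varepsilon_i\|_2\,\beta_i^{1/2}\le2\big(G\,B(s,s')\big)^{1/2}.$$

Lemma 3.3 completes the proof. $\square$

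**Lemma 3.5.** *For all integers $0\le s<s'$,*

$$\|y_s-y_{s'}\|^2\lesssim E(s,s'). \tag{3.13}$$

*Proof.* Among the $n$-intervals, $n\ge0$, whose integer points lie in $[s,s']$, choose $I$ with $n$ maximal. Then $s'-s\le2^{n+2}$. Write $E=E(s,s')$. The quantities $|e(t)-e_r|$, $B(s,s')$, $E(I)$ and $\sum\kappa_k\pi_k$ are all at most $E$. Thus (3.12) gives

$$2^{-n}\int_I\|y_r-y(t)\|^2dt\lesssim E+\Delta E^{1/2}$$

for every integer $r\in[s,s']$. Use this for two values of $r$ that realize the diameter. We get $\Delta^2\lesssim E+\Delta E^{1/2}$, and so $\Delta^2\lesssim E$. $\square$

## 4. *Parseval's Formula for the BD Algorithm*

**4.1 Theorem.** *There is an absolute constant $M$ such that the following holds for the BD Algorithm, for every $b\in H$ and every sequence of nonempty closed convex sets $K_i\subset H$.*

(i) *If $\omega$ is a positive non-decreasing sequence with $\omega(2k)\le D\,\omega(k)$ for all $k$, then*

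$$\sum_k\omega(k)\|w_k\|^2\le\sum_k\omega(k)\rho_k\le MD^5\sum_k\omega(k)\|w_k\|^2 . \tag{4.1}$$

(ii) *We have $\sum_k\rho_k=\operatorname{dist}(b,K)^2$, and $y_k\to P_Kb$ in norm if $K\ne\emptyset$.*

*In particular, whether or not $K$ is empty,*

$$\sum_k\|w_k\|^2\le\operatorname{dist}(b,K)^2\le M\sum_k\|w_k\|^2 . \tag{4.2}$$

*Proof. Step 1: a recursion.* For $n\ge1$, let $E_n$ and $B_n$ be the sums of $\rho_k$ and of $\|w_k\|^2$ over $2^{n-1}\le k<2^n$. Put $E_n=0$ for $n\le0$. Fix $n\ge1$ and set

$$\bar B=B_n+B_{n+1},\qquad\bar E=E_{n-2}+E_{n-1}+E_n+E_{n+1}.$$

Apply Lemma 3.4 to the $(n-1)$-interval $I=[2^{n-1},2^n)$, with $s=2^{n-1}$ and $r=s'=2^{n+1}-1$. For $t\in I$ we have $e(t)-e_r\ge E_{n+1}$, so the left side of (3.12) is at least $E_{n+1}$.

By Lemma 3.5, $\Delta\lesssim\bar E^{1/2}$. The first two terms on the right of (3.12) are therefore $\lesssim(\bar B\bar E)^{1/2}$.

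For the third term, let $k\in(s,s']$. Either $\pi_k=0$, or (3.1) holds with $k'>2^{n-3}$. In both cases Lemma 3.5 gives $\pi_k\lesssim\|w_k\|\bar E^{1/2}$. Since $\sum\kappa_k^2\le12$, the third term is $\lesssim(\bar B\bar E)^{1/2}$ as well. Thus

$$E_{n+1}\lesssim(B_n+B_{n+1})^{1/2}(E_{n-2}+E_{n-1}+E_n+E_{n+1})^{1/2}. \tag{4.3}$$

*Step 2: proof of (i).* The left inequality follows from Lemma 3.1(a). For the right one, put $\omega_n=\omega(2^{n-1})$ and

$$X=\sum_{n=1}^N\omega_nE_n,\qquad Y=\sum_{n=1}^N\omega_nB_n .$$

Multiply (4.3) by $\omega_{n+1}$ and sum over $1\le n<N$. Since $E_1=B_1$ and $\omega_{n+1}\le D\omega_n$, the Cauchy–Schwarz inequality yields

$$X\lesssim Y+(DY)^{1/2}(D^3X)^{1/2}.$$

Hence $X\lesssim D^4Y$. For $2^{n-1}\le k<2^n$ we have $\omega_n\le\omega(k)\le D\omega_n$. Letting $N\to\infty$ proves (4.1).

*Step 3: proof of (ii).* By (3.3), $\sum\rho_k\le\operatorname{dist}(b,K)^2$. If the sum is infinite, then $K$ is empty and (ii) holds.

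Suppose that the sum is finite. By Lemma 3.5, $\{y_k\}$ is a Cauchy sequence. It lies in each $K_i$ infinitely often, so its limit $y$ belongs to $K$.

Apply Lemma 3.4 with $r=s=0$, $s'=2^{n+1}-1$ and $I=[2^n,2^{n+1})$, so that $\Gamma=\{2^n\}$. Let $n\to\infty$. The quantities $B(s,s')$ and $\Delta$ stay bounded, while $E(I)$ and $\|w_{2^n}\|$ tend to zero. The last sum in (3.12) tends to zero by dominated convergence. The left side tends to $\|b-y\|^2-\sum\rho_k$. Therefore

$$\operatorname{dist}(b,K)^2\le\|b-y\|^2\le\sum_k\rho_k\le\operatorname{dist}(b,K)^2,$$

which proves (ii). Taking $\omega\equiv1$ in (i) now gives (4.2). $\square$

### 4.2 *Remarks*

(a) By (4.2), the sets $K_i$ have a common point if and only if the steps of the BD Algorithm are square summable.

(b) Suppose that $K\ne\emptyset$. By (ii) and (3.3), $\|y_k-P_Kb\|^2\le\sum_{j>k}\rho_j$. For $k\ge1$ and $\alpha>0$, the weight $\omega(j)=\min(1,j/k)^\alpha$ in (4.1) gives

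$$\sum_{j>k}\|w_j\|^2\ \le\ \sum_{j>k}\rho_j\ \le\ 2^{5\alpha}M\sum_{j\ge1}\min(1,j/k)^\alpha\|w_j\|^2 . \tag{4.4}$$

(c) A family of $n$ sets is covered by taking $K_i=H$ for $i>n$, with the same $M$. We have not tried to optimize this constant. Example 1.1 shows that it must exceed $1$.

## 5. *The Conic and Subspace Cases*

*The conic case.* Let $K_i=\{y:(y,a_i)\le0\}$ with $\|a_i\|=1$. Then $K=C^*$, $P_Kb=y^*$ and $\operatorname{dist}(b,K)=\|z^*\|$. By induction, $u_i^k=x_i^ka_i$ with $x_i^k\ge0$, and (2.1) becomes

$$w_k=c_ka_i,\qquad c_k=\max\{(y_{k-1},a_i),\,-x_i^{k-1}\},\qquad i=\phi(k). \tag{5.1}$$

This is the CD Algorithm with its scaling steps omitted. Here $e_k=\|y_k\|^2$, so that $\sum_{j>k}\rho_j=\|y_k\|^2-\|y^*\|^2$.

**Proposition 5.1.** *For every $b\in H$ and all unit vectors $a_i$, the coefficients (5.1) satisfy*

$$z^*=\sum_kc_ka_{\phi(k)},\qquad\sum_kc_k^2\le\|z^*\|^2\le M\sum_kc_k^2 .$$

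*Moreover, for every $\gamma>0$,*

$$\|y_k\|^2-\|y^*\|^2=O(k^{-\gamma})\quad\text{if and only if}\quad\sum_{j>k}c_j^2=O(k^{-\gamma}).$$

*Proof.* The first assertion is Theorem 4.1. The second follows from (4.4) with any $\alpha>\gamma$, after splitting the sum over $j\le k$ into dyadic blocks. $\square$

Thus, as for an orthogonal series, polynomial decay of the approximation error can be read off from the coefficients.

*The subspace case.* If the $K_i$ are closed subspaces, then $u_i^k\perp K_i$, $\pi_k=0$ and $y_k=P_{K_{\phi(k)}}y_{k-1}$. Lemma 3.5 becomes

$$\|y_s-y_{s'}\|^2\lesssim\sum_{s<k\le s'}\|y_k-y_{k-1}\|^2 .$$

This is Sakai's inequality (1.6) with an absolute constant, although the recurrence times $2^i$ are unbounded.

## 6. *Two Examples*

We show that the upper bound in Proposition 5.1 fails if the order is made cyclic, and also if the scaling steps are restored.

**Example 6.1 (cyclic order).** Let $H=\mathbb R$, $b=0$ and $K_i=[i,\infty)$ for $1\le i\le n$. Run (2.1) in the order $1,\dots,n,1,\dots,n,\dots$, and put $x_i=-u_i$, so that $y=\sum x_i$. We claim that after $j\ge0$ sweeps

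$$\sum_{l>i}x_l=Q_i^j:=\min\{n,\,j(n-i)\},\qquad0\le i\le n. \tag{6.1}$$

This is clear for $j=0$. Assume it for $j$, and let $U_i$ be the value of $\sum_{l\le i}x_l$ after sweep $j+1$. The projection on $K_i$ gives $U_i=\max\{U_{i-1},\,i-Q_i^j\}$, with $U_0=0$. As $i-Q_i^j$ increases with $i$,

$$U_i=\max\{0,\,i-Q_i^j\}=n-Q_i^{j+1}.$$

This proves (6.1) for $j+1$.

It also shows that the iterate after the visit to $K_i$ in sweep $j+1$ is $\max\{i,Q_i^j\}$. The first sweep consists of $n$ steps of length $1$. For $j\ge1$, the iterate descends from $n$ and then returns to $n$, never going below $n-n/(j+1)$. Each of its steps has length at most $\min\{j,\,n/(j+1)\}$. Hence

$$\sum_kw_k^2\le2\sum_{j\ge0}\min\Big\{n,\frac{n^2}{(j+1)^2}\Big\}\le4n^{3/2},\qquad\text{while}\quad\operatorname{dist}(b,K)^2=n^2 .$$

The constant in (4.2) must therefore be at least $\sqrt n/4$ in cyclic order.

The same happens for cones. In $\mathbb R^2$, take $b=(0,\lambda)$ and $K_i=\{(\xi,\eta):\xi\ge i\eta/\lambda\}$. Translate by $-b$ and let $\lambda\to\infty$. Then $\operatorname{dist}(b,K)\to n$, and the numbers $\|w_k\|$ and $\rho_k$ of the first $n$ sweeps converge to those above. By (6.1), the limiting $\rho_k$ sum to $n^2$. The relations $\rho_k\ge\|w_k\|^2$ and (3.3) hold in any order, so the sum of all later squared steps tends to zero.

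**Proposition 6.2 (scaling).** *For every $0<\epsilon\le\frac14$ there are unit vectors $a_i\in\ell_2$ and a vector $b\in C$ with $\|b\|\ge1$ such that the coefficients of the CD Algorithm, including those of its scaling steps, satisfy*

$$\sum_kc_k^2<7\epsilon^2 .$$

*Proof.* The idea is to spread a small initial mass over many nearly equal generators, and then let the algorithm reach $b$ by discarding them one at a time and rescaling. Put $g=\epsilon/2$. In a coordinate plane of $\ell_2$, let

$$a=(1,0),\qquad p=\big(-\sqrt{1-g^2},\,g\big),\qquad b=(\epsilon,1).$$

Then $b$ is a positive combination of $a$ and $p$. Write $y=b-z$. For $\xi>0$, a scaling step takes any positive multiple of $(\xi,1)$ to

$$Z(\xi)=\frac{1+\epsilon\xi}{1+\xi^2}\,(\xi,1).$$

The map $Z$ is Lipschitz with an absolute constant. At $z=Z(\xi)$ we have

$$(y,a)=\frac{\epsilon-\xi}{1+\xi^2},\qquad\|y\|^2=\frac{(\xi-\epsilon)^2}{1+\xi^2}. \tag{6.2}$$

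*Step 1: a planar model.* Take $a_1=\dots=a_N=a$ with $x_1=\dots=x_N=\epsilon/N$, and give $p$ the coefficient $x_p=0$. Perform a coordinate step with $p$, and then coordinate steps with the indices $\phi(1),\dots,\phi(2^N-1)$. Follow each of them by a scaling step.

The step with $p$ has coefficient $g$. It makes $z$ a positive multiple of $(\xi_0,1)$, where

$$\xi_0=\big(2-\sqrt{1-g^2}\big)/g\ge2/\epsilon .$$

Both this $z$ and $Z(\xi_0)$ have norm at most $2\epsilon$, so the next coefficient is at most $2\epsilon$ in absolute value.

At this point $x_i/x_p=2/N$ for all $i\le N$, and scaling preserves these ratios. Suppose that $j$ of the $x_i$ are zero, while the others retain this ratio. Then $z$ is a positive multiple of $(\xi_j,1)$, where

$$\xi_j=\xi_0-\frac{2j}{gN}.$$

When $z=Z(\xi_j)$, its second coordinate $gx_p$ is at most $\|b\|\le2$, so that every $x_i\le4/(gN)$.

By (6.2), there is a $\theta>0$, depending only on $\epsilon$, such that $(y,a)\le-\theta$ for $2\epsilon\le\xi\le\xi_0$. Choose $N$ with $4/(gN)<\min(\theta,\epsilon)$. As long as $\xi_j\ge2\epsilon$, a visit to an index with $x_i=0$ changes nothing. A visit to an index with $x_i>0$ sets $x_i$ to zero, and scaling then moves $z$ to $Z(\xi_{j+1})$. Both coefficients are $\lesssim1/(gN)$ in absolute value.

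All $N$ indices are visited, and $\xi_N<0$. Hence we reach some $\xi_j\in(\epsilon,2\epsilon)$, and we stop there. By (6.2), $\|y\|^2<\epsilon^2$ at that moment. The squared coefficients add up to at most $g^2+4\epsilon^2+O(1/(g^2N))$. For a large $N$, which we now fix, this finite sequence of steps therefore satisfies

$$\sum c^2+\|y_{\rm final}\|^2<6\epsilon^2. \tag{6.3}$$

*Step 2: a perturbation.* Let $f_1,\dots,f_N$ be unit vectors orthogonal to the plane that form a regular simplex centered at the origin. For small $\eta>0$, redefine

$$a_i=(\cos\eta)\,a+(\sin\eta)f_i,\qquad i\le N.$$

These vectors are linearly independent and orthogonal to $b-\epsilon a$. The projection of $b$ on their cone is thus $\epsilon a$, and all its coefficients equal $\epsilon/(N\cos\eta)$.

The finitely many steps in Step 1 depend continuously on the generators and on the initial coefficients, because $z$ never vanishes. We can therefore fix $\eta>0$, and a neighborhood $W$ of the above coefficient vector, such that (6.3) holds whenever these steps start from $(x_1,\dots,x_N)\in W$ and $x_p=0$.

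*Step 3: the generators.* For $i>N$, let the $a_i$ be orthonormal vectors orthogonal to everything defined so far. Their coordinate steps are void. Run the CD Algorithm from $z=0$. By [1, Theorem 4.1], $z$ converges to $\epsilon a$. By linear independence, $(x_1,\dots,x_N)$ eventually stays in $W$.

Choose $\nu>N$ so large that this is already the case just before the first visit to $a_\nu$, and replace $a_\nu$ by $p$. Now $b\in C$. The run is unchanged before this visit, and its squared coefficients up to then add up to at most

$$\|b\|^2-\|b-\epsilon a\|^2=\epsilon^2 .$$

Since $\phi(2^{\nu-1}+k)=\phi(k)$ for $1\le k<2^N$, the run continues with the steps to which (6.3) applies. Each later step lowers $\|y\|^2$ by at least its squared coefficient, so the remaining squared coefficients add up to at most $\|y_{\rm final}\|^2$. The total is less than $7\epsilon^2$. $\square$

## References

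1. Barzilai, J., and Ben-Tal, A., "A Non-Orthogonal Fourier Expansion for Conic Decomposition", Research Report CCS 380, Center for Cybernetic Studies, The University of Texas at Austin, revised September 1980.

2. Birgin, E.G., and Raydan, M., "Robust Stopping Criteria for Dykstra's Algorithm", SIAM J. Sci. Comput., 26, 2005, pp. 1405–1414.

3. Boyle, J.P., and Dykstra, R.L., "A Method for Finding Projections onto the Intersection of Convex Sets in Hilbert Spaces", in Advances in Order Restricted Statistical Inference, Lecture Notes in Statistics 37, Springer, 1986, pp. 28–47.

4. David, G., and Journé, J.-L., "A Boundedness Criterion for Generalized Calderón–Zygmund Operators", Ann. of Math., 120, 1984, pp. 371–397.

5. Dykstra, R.L., "An Algorithm for Restricted Least Squares Regression", J. Amer. Statist. Assoc., 78, 1983, pp. 837–842.

6. Eskandari, R., and Moslehian, M.S., "Convergence of Random Products of Projections Under Infinite-Periodic Selections", arXiv:2609.13957, 2026.

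7. Gaffke, N., and Mathar, R., "A Cyclic Projection Algorithm via Duality", Metrika, 36, 1989, pp. 29–54.

8. Hildreth, C., "A Quadratic Programming Procedure", Naval Res. Logist. Quart., 4, 1957, pp. 79–85.

9. Hundal, H., and Deutsch, F., "Two Generalizations of Dykstra's Cyclic Projections Algorithm", Math. Programming, 77, 1997, pp. 335–355.

10. Kwapień, S., and Mycielski, J., "On the Kaczmarz Algorithm of Approximation in Infinite-Dimensional Spaces", Studia Math., 148, 2001, pp. 75–86.

11. Moreau, J.J., "Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires", C.R. Acad. Sci. Paris, 255, 1962, pp. 238–240.

12. Sakai, M., "Strong Convergence of Infinite Products of Orthogonal Projections in Hilbert Space", Appl. Anal., 59, 1995, pp. 109–120.
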